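# Sampling Then Accepting without Bias: An Optimal Method and the Price of More Draws

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model can be watermarked by redrawing tokens that miss a secret green list. Mao et al. (2024) show that one redraw (STA-1) preserves the model's distribution, while their rule with $M\ge2$ redraws (STA-M) does not. We ask how many draws a sampler can use before unbiasedness costs it any watermark strength. For green proportion $\gamma$, the answer is exactly $1/\gamma$. We propose Sampling Then Accepting with Debts (STA-D), which is unbiased for every budget $B\le1/\gamma$. On every distribution, its green rate is the highest of any sampler, biased or not, that averages at most $B$ draws on each draw sequence. For $B>1/\gamma$, no unbiased sampler has this property. STA-D keeps a share $1-e^{-\gamma(B-1)}$ of the gain of the best white-box unbiased watermark, which is sharp as $\gamma\to0$. For large budgets, we show that a share $1-\varepsilon$ costs $\tilde\Theta(1/\varepsilon)$ expected draws, regardless of vocabulary size. Fixed-batch methods need $\tilde\Theta(1/\varepsilon^2)$ draws, and biased methods need only $O(\log(1/\varepsilon))$.

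**Table 1: Worst-case Share of the White-box Gain Kept by Unbiased Samplers.**

| Method | Expected draws | Share |
|---|---|---|
| STA-1 (Mao et al., 2024) | $\le 2-\gamma$ | at most $2\gamma$ |
| STF (Dedić et al., 2009) | $1/\gamma$ | at most $1/2$ as $\gamma\to0$ |
| **STA-D** | $1/\gamma$ | $1-1/e$ as $\gamma\to0$ (optimal) |
| Fixed batch (e.g., Bahri and Wieting, 2024) | $B$ | at most $1-\Omega(B^{-1/2})$ |
| **Theorem 5** | $\le B$ | $1-\tilde O(B^{-1})$ (optimal up to logarithms) |

## 1 Introduction

Green-list watermarks make a large language model (LLM) favor a secret set of tokens, and the detector counts those tokens (Kirchenbauer et al., 2023). The simplest way to favor them is to draw again after a red token. We would like such a rule to have three properties:

- **Unbiased**: Averaged over the key, the output follows the model's distribution exactly.
- **Sample-only**: The rule never reads the model's probabilities.
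- **Strong**: The output is green as often as the number of draws permits.

Mao et al. (2024) meet a conflict among these properties. Their STA-1 is unbiased but stops after two draws. Their STA-M draws more and is stronger, but it is biased. It is natural to ask whether the bias is what buys the extra strength.

The answer depends on the budget. A token that is drawn again has already been found red, so its later draws have no chance of acceptance. This shortchanges likely tokens. Our method records the shortfall as a debt and repays it only when the search for a green token has failed, so repayment never displaces a green token. The debts stay nonnegative up to $1/\gamma$ draws.

**The contributions are as follows:**

1. We show that STA-M can be made unbiased, without changing its draws or its green rate, if and only if $M\le1/\gamma$.
2. We propose STA-D and prove that it is optimal on all distributions simultaneously. We also show that $1/\gamma$ is the largest budget at which unbiasedness is free.
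3. We determine how closely unbiased samplers can approach the white-box optimum, for both small and large budgets.

## 2 Preliminary

**Notations.** Fix one generation step, with distribution $p$ on a finite vocabulary $\mathcal V$, $|\mathcal V|\ge2$. Each token belongs to the green list $G$ independently with probability $\gamma\in(0,1)$. Put $\beta=1-\gamma$. The draws $X_1,X_2,\dots$ are i.i.d. from $p$ and independent of $G$.

Let $D_n$ be the number of distinct tokens among the first $n$ draws, and let $m_n$ be the total probability of the tokens not among them. Draw $n$ is *new* if $D_n>D_{n-1}$, and *repeated* otherwise.

**Definition 1** (Sampler). A sampler does not know $p$. It reads draws one at a time, learns the identity and color of each, and may use private coins. After an almost surely finite number $\tau$ of draws, it returns one of them, $Y$. It is *unbiased* if $Y\sim p$ for every $p$. Its *green rate* is $\mathbb P(Y\in G)$, and its *gain* is $\mathbb P(Y\in G)-\gamma$.

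**Definition 2** (Budgets). A sampler has

- *mean budget* $B$ if $\mathbb E\tau\le B$ for every $p$;
- *strict budget* $B$ if $\mathbb E\tau\le B$ for every fixed draw sequence, averaging over $G$ and the coins;
- *cap* $B$ if $\tau\le B$ always.

Each condition implies the one before it. The earlier samplers in Appendix A all have strict budgets.

**The white-box optimum.** An unbiased watermark that knows $p$ and $G$ is a coupling of the two (cf. Tsur et al., 2025). Apply max-flow min-cut to the graph joining each token to the lists that contain it. This shows that the best green rate of a coupling is

$$W(p)=\min_{S\subseteq\mathcal V}\big[\,p(S^c)+1-\beta^{|S|}\,\big].\tag{1}$$

Put $\delta=1-\max_xp_x$ and $\delta_0=\gamma\beta\le1/4$. Separating $|S|=1$ from the other cases gives

$$\min(\delta,\delta_0)\le W(p)-\gamma\le\delta.\tag{2}$$

A sampler *keeps share* $\rho$ if its gain is at least $\rho\,(W(p)-\gamma)$ for every $p$. Let $R(B)$ be the supremum of the shares kept by unbiased samplers with mean budget $B$. Define $R_{\rm cap}(B)$ in the same way for cap $B$.

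## 3 Method: Sampling Then Accepting with Debts

We first repair STA-M. We then introduce STA-D, prove its optimality, and compare it with $W$. Finally, we treat budgets beyond $1/\gamma$.

### 3.1 Repairing STA-M

At a step where it resamples, STA-M makes up to $M+1$ draws and returns the first green one. If all are red, it returns the last. We call the choice made in this all-red case the *fallback*.

**Theorem 1.** *Some fallback makes STA-M unbiased if and only if $M\le1/\gamma$. In that case the following fallback works: return each repeated draw $X_n$, $n\le M$, with probability $\gamma\beta^{D_{n-1}-D_{M+1}}$, and return $X_{M+1}$ with the remaining probability.*

*Proof. See Appendix B.1.*

**Example 1.** Take $\gamma=1/2$ and $M=2$. If all three draws are red and the first two coincide, return that token instead of the third. This one change removes the bias of STA-2.

### 3.2 The STA-D Method

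A new red token makes it less likely that the search would have lasted this long, so later draws cost less in expectation. STA-M leaves this saving unspent. Algorithm 1 spends it. Here $c$ is the remaining budget, $s$ is the probability of still running given the draw sequence, and $d$ is the vector of debts, with total $|d|$.

**Algorithm 1: STA-D, One Generation Step**

**Input:** Sample access to $p$, the green list $G$, and a budget $1\le B\le1/\gamma$.

Set $c=B$, $s=1$ and $d=0$. Repeat:

1. Set $r=\min(s,c)$.
2. If $r<s$, then with probability $1-r/s$ **return** a token sampled from $d/|d|$. If none is returned, rescale $d$ so that its total falls by $s-r$.
3. Draw $X$. Set $c\leftarrow c-r$, $\;s\leftarrow r$ and $d(X)\leftarrow d(X)+r/B$.
4. If $X$ is green, **return** $X$.
5. If $X$ is new, set $s\leftarrow\beta r$ and $d(X)\leftarrow d(X)-\gamma r$.

For any $B\ge1$, define

$$r_n=\min\Big(\beta^{D_{n-1}},\;B-\sum_{i<n}r_i\Big),\qquad \Gamma_B(p)=\gamma\sum_{n\ge1}\mathbb E[r_nm_{n-1}].\tag{3}$$

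**Theorem 2.** *For $1\le B\le1/\gamma$, STA-D is unbiased, has strict budget $B$, and has green rate $\Gamma_B(p)$.*

*Proof. See Appendix B.2.*

For $B>1/\gamma$, we can drop the debts and return any earlier draw in Step 2. The green rate is still $\Gamma_B(p)$, but the sampler is biased.

**Theorem 3.** *Let $B\ge1$.*

*(a) For every $p$, every sampler with strict budget $B$, biased or not, has green rate at most $\Gamma_B(p)$.*

*(b) An unbiased sampler with strict budget $B$ and green rate $\Gamma_B(p)$ for all $p$ exists if and only if $B\le1/\gamma$.*

*Proof. See Appendix B.3.*

#### 3.2.1 Comparison with the White-box Optimum

The next result is a prophet inequality. It compares the sampler with a watermark that sees all probabilities and all colors in advance.

**Theorem 4.** *For all $B\ge1$ and all $p$,*

$$\Gamma_B(p)-\gamma\ge\big(1-e^{-\gamma(B-1)}\big)\big(W(p)-\gamma\big).$$

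*No sampler with mean budget $B$ keeps a share above $1-e^{-\gamma B/\beta}$. Consequently, for $1\le B\le1/\gamma$,*

$$1-e^{-\gamma(B-1)}\le R(B)\le1-e^{-\gamma B/\beta}.$$

*In particular, $R(1/\gamma)\to1-1/e$ as $\gamma\to0$.*

*Proof. See Appendix B.4.*

**Remark 1.** The upper bound comes from the two-token distribution $(1-\delta_0,\delta_0)$. Thus the low-entropy setting emphasized by Mao et al. (2024) is asymptotically the worst case.

#### 3.2.2 Statistical Test Guarantees

Detection is unchanged. The $z$-test flags a text of $T$ tokens if its green count exceeds $\gamma T+\tilde z\sqrt{\gamma\beta T}$.

**Corollary 1.** *Run STA-D with an independent green list at each step. Suppose the successive distributions $p^t$ always satisfy $\frac1T\sum_t(W(p^t)-\gamma)\ge w^*$. With $\rho=1-e^{-\gamma(B-1)}$, the type II error is at most*

$$\exp\Big(-2\big(\rho w^*\sqrt T-\tilde z\sqrt{\gamma\beta}\big)_+^2\Big).$$

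*Proof. See Appendix B.4.*

### 3.3 Beyond the Threshold

By Theorem 4, a biased sampler keeps share $1-\varepsilon$ with $1+\gamma^{-1}\ln(1/\varepsilon)$ draws. Unbiased samplers need exponentially more.

**Theorem 5.** *There are constants $c_\gamma,C_\gamma>0$, depending only on $\gamma$, such that for every vocabulary and every $B\ge2$,*

$$\frac1{22B}\le1-R(B)\le\frac{C_\gamma\log^{10}B}{B},\qquad \frac{c_\gamma}{\sqrt B}\le1-R_{\rm cap}(B)\le\frac{C_\gamma\log^{5}B}{\sqrt B}.$$

*Proof. See Appendices B.5 and B.6.*

**Remark 2.** The sampler behind the upper bounds reaches accuracy $\varepsilon$ with far fewer expected draws than the $1/\varepsilon^2$ needed to estimate $p$ to that accuracy. From a rough estimate, it commits to a partial coupling that can be completed optimally for *every* nearby distribution. It draws more only when the key falls outside the committed part. A rare final stage cancels the remaining bias exactly.

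## 4 Numerical Examples

Table 2 evaluates (1), (3) and the formulas of Appendix A. The batch, STF and STA-D columns all use $1/\gamma$ expected draws. The batch column is an upper bound for every fixed-batch rule.

**Table 2: Green Rates, Rounded to Three Digits.**

| $p$ | $\gamma$ | STA-1 | Batch | STF | STA-D | $W(p)$ |
|---|---|---|---|---|---|---|
| $(0.8,0.2)$ | 1/2 | 0.580 | 0.580 | 0.611 | **0.620** | 0.700 |
| $(0.8,0.2)$ | 1/4 | 0.310 | 0.360 | 0.360 | **0.376** | 0.438 |
| Uniform on 4 tokens | 1/2 | 0.688 | 0.688 | 0.800 | **0.815** | 0.938 |

## 5 Related Work

**Watermarking and steganography from samples.** The two-draw rule with $\gamma=1/2$ appears in Hopper et al. (2009). It has the same output law as one binary tournament layer of Dathathri et al. (2024).

The closest predecessor of STA-D is the STF stegosystem of Dedić et al. (2009), found independently by Hopper (2004). It already achieves exact unbiasedness with $1/\gamma$ expected draws by treating repeats separately. In our terms, it repays each debt immediately and thereby abandons the search. These works also prove that order $1/\gamma$ draws are needed for reliable encoding.

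Bahri and Wieting (2024) and Yossef et al. (2026) obtain unbiased watermarks by selecting from a fixed batch. Theorem 5 improves quadratically on every rule of that form, as measured by the green rate. Tsur et al. (2025) optimize white-box couplings.

**Exact simulation.** Bernoulli factories turn samples of an unknown law into exact samples of a related law (Nacu and Peres, 2005). Huber (2016) shows that multiplying a coin's bias by a constant, with slack $\varepsilon$, costs order $1/\varepsilon$ flips. Our $1/B$ lower bound follows his testing idea. Our final correction, which conditions on the sample counts, is in the spirit of Nacu and Peres. A recent preprint (arXiv:2612.50499) studies sample-only couplings with exact marginals, with the different goal of making two outputs agree. The proof of Theorem 4 adapts the continuous greedy argument of Calinescu et al. (2011).

## 6 Conclusions

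Up to $1/\gamma$ draws, the bias of repeated resampling buys no strength, and STA-D attains the best possible green rate without it. Beyond that point unbiasedness has a price. The distance to the white-box optimum then decays as $1/B$ for sequential samplers and as $1/\sqrt B$ for capped ones, up to logarithms.

## 7 Limitations

First, we assume independent colors, whereas Mao et al. (2024) use a list of fixed size, and we do not treat key reuse. Second, strength here means green rate, so the comparisons do not cover detectors that use continuous scores. Third, the pointwise optimality in Theorem 3 concerns strict budgets. For mean budgets we prove worst-case optimality in the senses of Theorems 4 and 5. Finally, the construction for Theorem 5 is not optimized for logarithmic factors or running time, and we report no LLM experiments.

## Appendix A. Details of Previous Methods

Throughout the appendices, $p_\delta$ gives probability $1-\delta$ to a token $a$ and probability $\delta$ to a token $b$. By (2), $W(p_{\delta_0})-\gamma=\delta_0$.

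**STA-M** has strict budget $1+\beta M$. The gain of STA-1 is $\gamma\beta\sum_xp_x(1-p_x)$, so its share at $p_{\delta_0}$ is $2\delta_0(1-\delta_0)\le2\gamma$.

**STF**, in green-list terms, accepts a new token if it is green, and accepts a repeated token on a private coin of bias $\gamma$. Its stopping time is geometric and independent of the draws, so its strict budget is $1/\gamma$. Its green rate is

$$\sum_{n\ge1}\gamma\beta^{n-1}\sum_xp_x(1-p_x)^{n-1}=\sum_x\frac{\gamma p_x}{\gamma+\beta p_x}.$$

Its share at $p_{\delta_0}$ is $\frac1{1+\beta^2}-\frac{\gamma^2}{1-\gamma\beta^2}$, which tends to $1/2$ as $\gamma\to0$.

**A fixed batch** of size $B$ has cap $B$ and green rate at most $1-\mathbb E\beta^{D_B}$. Rules with continuous keyed scores fit Definition 1: call the top $\gamma$ fraction of scores green, and treat the rest of each score as a private coin.

## Appendix B. Proofs

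### B.1 Proof of Theorem 1

**Lemma 1.** *Suppose that, given the draw sequence, a sampler returns $x$ with probability $\sum_nw_n\mathbf 1\{X_n=x\}$, where $w_n\ge0$ depends only on $X_1,\dots,X_{n-1}$. Then it is unbiased.*

*Proof.* By independence, $\mathbb P(Y=x)=p_x\sum_n\mathbb Ew_n$. Summing over $x$ shows that the last factor is 1. ∎

Let $M\le1/\gamma$ and fix the draw sequence. Then

$$\sum_{n\le M+1}\gamma\beta^{D_{n-1}}\le\gamma(1+\beta M)\le1.$$

The new draws contribute exactly $1-\beta^{D_{M+1}}$ to this sum. The repeated draws therefore contribute at most $\beta^{D_{M+1}}$, so the stated fallback is a probability distribution.

The fallback is used with probability $\beta^{D_{M+1}}$. Hence each draw $n\le M$ is returned with probability $w_n=\gamma\beta^{D_{n-1}}$. A new draw is returned as the first green token, and a repeated one through the fallback. Draw $M+1$ receives the remaining probability $1-\sum_{n\le M}w_n$, which does not depend on $X_{M+1}$. Lemma 1 applies.

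Conversely, take $p=p_\delta$ and any fallback. The output is $b$ if $X_1=b$ and $b$ is green. It is also $b$ if $X_1=a$ is red, $b$ is green, and $b$ occurs in the next $M$ draws. Thus

$$\mathbb P(Y=b)\ge\gamma\delta+\gamma\beta(1-\delta)\big(1-(1-\delta)^M\big)=\gamma(1+\beta M)\delta-O(\delta^2).$$

If $M>1/\gamma$, this exceeds $\delta$ for small $\delta$. ∎

### B.2 Proof of Theorem 2

Fix the draw sequence. The successive values of $c,s,d$ are then deterministic, and the value of $r$ in pass $n$ is $r_n$. Since $\beta^{D_n}\ge\beta^{|\mathcal V|}$, the sum $\sum r_n$ reaches $B$ after a bounded number of passes.

We claim that after $n$ passes:

1. $s$ is the probability that the algorithm is still running;
2. $d\ge0$ and $|d|=s-c/B$;
3. for every $x$, $\;\mathbb P(x\text{ has been returned})+d(x)=\sum_{i\le n}(r_i/B)\mathbf 1\{X_i=x\}$.

All three hold initially.

If Step 2 is active, then $r=c$, so $|d|=s-c/B\ge s-r>0$ and the rescaling is possible. This step returns $x$ with unconditional probability $(s-r)d(x)/|d|$, which is exactly the amount removed from $d(x)$.

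The draw is then made with probability $r$. Step 3 adds $r/B$ to both sides of claim 3 for $x=X$. If $X$ is repeated, it is red. If $X$ is new, it is returned with unconditional probability $\gamma r$, and Step 5 subtracts this amount from both $s$ and $d(X)$. The debt stays nonnegative because $r/B\ge\gamma r$. This proves the claims.

Once $c=0$, Step 2 returns with certainty and clears the debts. Lemma 1 with $w_n=r_n/B$ gives unbiasedness. The expected number of draws is $\sum r_n=B$. Green tokens are returned only in Step 4, and draw $n$ is new with probability $m_{n-1}$ given the earlier draws. This gives the green rate (3). ∎

### B.3 Proof of Theorem 3

(a) Given the draw sequence, let $s_n$ be the probability that draw $n$ is made and all earlier draws are red. It depends only on $X_1,\dots,X_{n-1}$. We have $s_n\le\beta^{D_{n-1}}$ and $\sum s_n\le B$. Therefore

$$\sum_{i\le n}s_i\le\min\Big(B,\sum_{i\le n}\beta^{D_{i-1}}\Big)=\sum_{i\le n}r_i\quad\text{for all }n.$$

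The sequence $m_n$ is nonnegative and nonincreasing. Summation by parts gives $\sum s_nm_{n-1}\le\sum r_nm_{n-1}$ on every draw sequence. The color of a new token is independent of everything seen earlier, so

$$\mathbb P(Y\in G)\le\mathbb P(\text{a green token is drawn})=\gamma\sum_n\mathbb E[s_nm_{n-1}]\le\Gamma_B(p).\tag{4}$$

(b) Theorem 2 gives existence for $B\le1/\gamma$. Now let $B>1/\gamma$, and suppose equality holds in (4) at some $p_\delta$ with $0<\delta<1$. Then the sampler returns a green token whenever it draws one, and $\sum s_nm_{n-1}=\sum r_nm_{n-1}$ almost surely.

Apply the latter identity to sequences that begin with $j$ copies of one token followed by the other, for $j=1,2,\dots$. It follows that $s_n=r_n$ along both constant sequences.

Along $b,b,\dots$, the events counted by $s_n$ already use the whole budget. So the sampler stops immediately if $X_1=b$ is green. It also returns $b$ if it draws a green $b$ after a run of red $a$'s. With $r_n$ evaluated along $a,a,\dots$, we obtain

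$$\mathbb P(Y=b)\ge\gamma\sum_{n\ge1}r_n(1-\delta)^{n-1}\delta=\gamma B\delta-O(\delta^2).$$

For small $\delta$ this exceeds $\delta$, so the sampler is biased. ∎

### B.4 Proofs of Theorem 4 and Corollary 1

**Lower bound.** Put

$$Z_n=W(p)-\gamma\sum_{i\le n}r_i\mathbf 1\{X_i\text{ is new}\}.$$

If $r_n>0$, then $r_i=\beta^{D_{i-1}}$ for all $i<n$, so $Z_{n-1}=W(p)-1+\beta^{D_{n-1}}$. Taking $S=\{X_1,\dots,X_{n-1}\}$ in (1) gives $Z_{n-1}\le m_{n-1}$. Hence, whether or not $r_n=0$,

$$\mathbb E[Z_n\mid X_1,\dots,X_{n-1}]=Z_{n-1}-\gamma r_nm_{n-1}\le Z_{n-1}-\gamma r_n(Z_{n-1})_+\le e^{-\gamma r_n}Z_{n-1}.$$

Since $r_n$ is determined by the earlier draws, $\exp(\gamma\sum_{i\le n}r_i)Z_n$ is a supermartingale. At $n=1$ it equals $e^\gamma(W(p)-\gamma)$. At a large enough deterministic $n$, its mean is $e^{\gamma B}(W(p)-\Gamma_B(p))$. Comparing the two proves the first inequality.

**Upper bound.** Let $F$ be the event that $a$ is red and $b$ is green, so $\mathbb P(F)=\delta_0$. For a given sampler, put $f(\delta)=\mathbb P_{p_\delta}(Y=b\mid F)$. Its green rate at $p_\delta$ is at most $\gamma+\delta_0f(\delta)$. Thus

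$$\text{every share it keeps is at most }f(\delta_0).\tag{5}$$

Let $\sigma$ be the number of draws it makes on $a,a,\dots$ when $a$ is red. The mean budget at the point mass on $a$ gives $\mathbb E\sigma\le B/\beta$. The token $b$ must be drawn before it can be returned, so Jensen's inequality gives

$$1-f(\delta_0)\ge\mathbb E(1-\delta_0)^\sigma\ge(1-\delta_0)^{B/\beta}\ge e^{-\gamma B/(1-\delta_0)}\ge e^{-\gamma B/\beta}.\qquad∎$$

**Corollary 1.** By Theorem 4, the conditional means of the green indicators sum to at least $(\gamma+\rho w^*)T$. The centered indicators are martingale differences, each lying in a predictable interval of length one. The Azuma–Hoeffding inequality gives the bound. ∎

### B.5 Proof of Theorem 5: Lower Bounds

**Mean budget.** Suppose an unbiased sampler keeps share $1-\varepsilon$. We may assume $0<\varepsilon\le1/8$. By (5), $f(\delta_0)\ge1-\varepsilon$. Unbiasedness gives $\delta_0f(\delta)\le\delta$ for all $\delta$. So $f(\delta_1)\le1-4\varepsilon$ at $\delta_1=(1-4\varepsilon)\delta_0$.

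Let $\mathrm{kl}$ denote binary relative entropy. The change-of-measure inequality for stopped experiments (Kaufmann et al., 2016, Lemma 1), applied conditionally on $F$, states that

$$\mathrm{kl}\big(f(\delta_1),f(\delta_0)\big)\le\mathbb E_{p_{\delta_1}}[\tau\mid F]\;\mathrm{kl}(\delta_1,\delta_0).$$

The expectation is at most $B/\delta_0$. We also have the standard bounds

$$\big(\sqrt{1-u}-\sqrt{1-v}\big)^2\le\mathrm{kl}(u,v)\le\frac{(u-v)^2}{v(1-v)}.$$

Together these give $\varepsilon\le16\varepsilon^2B/(1-\delta_0)$. Therefore $\varepsilon\ge3/(64B)>1/(22B)$.

**Cap.** Let $N=\lfloor B\rfloor$, and let $L$ count the $b$'s among $X_1,\dots,X_N$. The probability $\mathbb P(Y=b\mid L)$ does not depend on $\delta$, and its mean is $\delta$ for every $\delta$. The Bernstein polynomials are linearly independent, so it equals $L/N$. Hence $\mathbb P(Y=b\mid F,L)\le L/(N\delta_0)$, and

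$$1-f(\delta_0)\ge\mathbb E_{p_{\delta_0}}\Big(1-\frac L{N\delta_0}\Big)_+.$$

The right side is positive for every $N$. By the central limit theorem, it is at least $c_\gamma/\sqrt N$. Now apply (5). ∎

### B.6 Proof of Theorem 5: Upper Bounds

We first treat small alphabets, then compress the vocabulary, and finally turn additive error into relative error.

#### Step 1: Committing before the distribution is known

Let $A$ be a set of $k$ symbols. Let $t$ be a measure on $A$, and let $\nu$ be a measure of the same total mass on lists $g\subseteq A$. A *plan* for $(t,\nu)$ is a matrix $Q(x,g)\ge0$ with row sums $t$ and column sums $\nu$. Its *value* is $\sum_{x,g}Q(x,g)\mathbf 1_g(x)$, and $W_\nu(t)$ denotes the optimal value. We write $|\cdot|$ for total mass.

**Lemma 2.** *For every $\eta>0$ there is a matrix $\Delta\ge0$ with $|\Delta|\ge|t|-3k^2\eta$ and the following property. For every $t'\ge0$ with $|t'|=|t|$ and $\|t'-t\|_1\le\eta$, some optimal plan for $(t',\nu)$ dominates $\Delta$ entrywise.*

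*Proof.* Let $Q$ be optimal for $t$. For each ordered pair $(x,x')$, divide the lists into three *classes* according to $\mathbf 1_g(x')-\mathbf 1_g(x)\in\{-1,0,1\}$. In row $x$ of $Q$, mark mass $\eta$ within each class, or all of the class's mass if it has at most $\eta$. Let the *reserve* $U$ be the entrywise maximum of these markings. Then $|U|\le3k^2\eta$. Put $\Delta=Q-U$.

Given $t'$, choose an optimal plan $Q'$ for $t'$ that is closest to $Q$ in $\ell^1$. Write $Q'-Q$ as a sum of *moves*. A move transfers mass within one column $g$, from an entry $(x,g)$ with $Q>Q'$ to an entry $(x',g)$ with $Q<Q'$. Regard it as an arc from $x$ to $x'$.

These arcs contain no directed cycle. Otherwise, a small amount of the cycle could be applied to $Q$, or undone in $Q'$, without changing any row or column sum. The two changes in value are opposite, so by optimality both are zero. Undoing the cycle would then give an optimal plan for $t'$ that is closer to $Q$.

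The moves therefore decompose into simple paths of total weight at most $\|t'-t\|_1$. In particular, mass at most $\eta$ leaves any row.

Keep the moves whose class was marked entirely, since they already take their mass from $U$. Replace every other move from $x$ to $x'$ by moves of the same total size and the same class, using unspent reserve in row $x$. This is possible because the class holds reserve at least $\eta$, and at most $\eta$ leaves the row in total.

The replacement preserves row sums, column sums and value. The resulting plan is optimal for $t'$ and dominates $Q-U$. ∎

#### Step 2: Small alphabets

**Lemma 3.** *Let $0<\varepsilon<1/2$. Suppose a list $g\subseteq A$ with known law $\nu$ is revealed in advance, and draws come independently from an unknown $q$ on $A$. There is a rule that returns one of its draws, has output law exactly $q$, and has green rate at least $W_\nu(q)-4\varepsilon$. Its mean budget is $O(hk^4/\varepsilon)$ and its cap is $O(hk^4/\varepsilon^2)$, where $h=O(k+\log(1/\varepsilon))$.*

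*Proof.* Let $J$ be the least integer with $3k^22^{-J}\le\varepsilon$. Put $\eta_j=2^{-j}$, $n_j=h4^j$ and $N=n_J$. Here $h\ge k$ is the least integer with

$$J\,2^ke^{-h/8}\le\varepsilon/N.$$

Then $h=O(k+\log(1/\varepsilon))$. Let $q_j$ be the empirical distribution of the first $n_j$ draws, and put $u=q_J$. These are defined whether or not the rule reads that far.

*Partial plans.* Start from $P_0=0$. At level $j$, let $t_j$ be $q_j$ minus the row sums of $P_{j-1}$, and let $\nu_j$ be $\nu$ minus its column sums. If $t_j\ge0$, take $\Delta_j$ from Lemma 2 applied to $(t_j,\nu_j,\eta_j)$. Otherwise take $\Delta_j=0$. Set $P_j=P_{j-1}+\Delta_j$. These matrices depend on the draws but not on the revealed list.

*The rule.* With probability $\varepsilon$, skip to the final stage described below. Otherwise, for $j=1,\dots,J$, read up to draw $n_j$ and return $x$ with probability $\Delta_j(x,g)/\nu_j(g)$. If no level returns, go to the final stage.

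Given the draws and no skip, the probability of seeing list $g$ and returning $x$ by level $j$ is $P_j(x,g)$. The row sums of $\Delta_j$ are at most $q_j$, so only drawn symbols are returned.

*The good event.* Let $E$ be the event that $\|q_j-u\|_1\le\eta_j/2$ for all $j$. Given $u$, the $N$ draws are in uniformly random order. Apply Hoeffding's (1963) inequality for sampling without replacement to each subset of $A$. This gives

$$\mathbb P(E^c\mid u)\le\sum_{j\le J}2^ke^{-n_j\eta_j^2/8}\le\varepsilon/N.\tag{6}$$

On $E$, we claim that for every $j$:

- $|P_j|\ge1-3k^2\eta_j$;
- if a distribution $q'$ satisfies $\|q'-q_i\|_1\le\eta_i$ for all $1\le i\le j$, then some optimal plan for $(q',\nu)$ dominates $P_j$.

Both are trivial for $j=0$. Assume them for $j-1$. On $E$ we have $\|q_j-q_i\|_1\le\eta_i$ for $i<j$, so some plan for $q_j$ dominates $P_{j-1}$. Hence $t_j\ge0$, and Lemma 2 gives the mass bound.

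Now let $q'$ be as in the claim, and let $t'$ be $q'$ minus the row sums of $P_{j-1}$. By induction, $t'\ge0$, and adding $P_{j-1}$ to any optimal plan for $(t',\nu_j)$ gives an optimal plan for $(q',\nu)$. Since $\|t'-t_j\|_1\le\eta_j$, Lemma 2 lets us choose the former plan to dominate $\Delta_j$. The claim follows.

Taking $q'=u$ shows that, on $E$, the value of $P_J$ is at least $W_\nu(u)-\varepsilon$.

*The final stage.* Let $y_u(x)$ be the probability, given $u$, of returning $x$ before the final stage. It is an average over orderings, lists and coins, so it can be computed without knowing $q$.

If $u(x)=0$, then $y_u(x)=0$. Otherwise $u(x)\ge1/N$. On $E$, row $x$ of $P_J$ has mass at most $u(x)$, so (6) gives

$$y_u(x)\le(1-\varepsilon)\big(u(x)+\varepsilon/N\big)\le u(x).$$

In the final stage, read all $N$ draws and return a symbol sampled from $(u-y_u)/(1-|y_u|)$. Given $u$, this stage is reached with probability $1-|y_u|$. The output therefore has conditional law $u$, and its law is exactly $\mathbb Eu=q$.

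*Strength and cost.* The green rate is at least $\mathbb EW_\nu(u)-3\varepsilon$. The function $W_\nu$ is 1-Lipschitz in $\ell^1$, and $\mathbb E\|u-q\|_1\le\sqrt{k/N}\le\varepsilon$. This proves the bound on the green rate.

Since $2^J\le6k^2/\varepsilon$, the cap is $N=O(hk^4/\varepsilon^2)$. The expected number of draws is at most

$$n_1+\sum_{1\le j<J}3k^2\eta_j\,n_{j+1}+2\varepsilon N=O(hk^4/\varepsilon).\qquad∎$$

#### Step 3: Compressing the vocabulary

From now on, constants may depend on $\gamma$, and $\varepsilon$ is small enough in terms of $\gamma$. Put $\ell=\ln(1/\varepsilon)$.

**Lemma 4.** *There is an unbiased sampler with mean budget $O(\ell^{10}/\varepsilon)$, cap $O(\ell^{10}/\varepsilon^2)$, and green rate at least $W(p)-8\varepsilon$ for every $p$.*

*Proof.* Put $K=\lceil100\ell^2/\gamma\rceil$ and $n=\lceil2K/\varepsilon\rceil$. Make $n$ draws. Let $H$ consist of the first $K$ distinct tokens among them, or all of them if there are fewer. Put $\lambda=p(H^c)$. Then make $n$ more draws.

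- If at least $K$ of these fall outside $H$, call the first $K$ such draws the *representatives*, counted with repetition. Replace each future draw outside $H$ by a uniformly chosen representative.
- Otherwise, replace each future draw outside $H$ by a symbol $\star$, treated as red.

Given the two batches, the modified draws are i.i.d. from a law $\tilde p$ on at most $2K$ symbols. The colors of these symbols are known. They have played no role so far, so they retain their original law $\nu$. Apply Lemma 3. If it returns $\star$, return the token behind the first $\star$.

Condition on $H$ and on which of the two cases occurs. The representatives are i.i.d. from $p(\cdot\mid H^c)$. A token behind $\star$ has the same law and is independent of the run of Lemma 3. Since $\tilde p=p$ on $H$, the sampler is unbiased.

The budgets follow from $k,h=O(\ell^2)$. It remains to prove $\mathbb EW_\nu(\tilde p)\ge W(p)-4\varepsilon$. Put

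$$k_0=\lceil\ell/\gamma\rceil,\qquad\kappa=k_0+1/\gamma,\qquad\theta=1/(24\kappa),\qquad v=\lceil\log_2(K/\varepsilon)\rceil.$$

For small $\varepsilon$, we have $K\theta\ge3\ell$ and $K\ge4\kappa(v+1)$. Call the tokens outside the $k_0$ most probable ones the *tail*, and let $\omega$ be their total probability. Each of the following three statements fails with probability at most $\varepsilon$.

(i) *Every $x$ with $p_x\ge\theta\max(\omega,\varepsilon)$ lies in $H$.* There are at most $k_0+1/\theta$ such tokens. If one of them is not in $H$, then either it is absent from the first batch, or at least $K-k_0$ tail draws precede its first appearance. The total failure probability is at most

$$(k_0+1/\theta)\big(e^{-2K\theta}+(1+\theta)^{-(K-k_0)}\big)\le\varepsilon.$$

(ii) *If $\lambda>\varepsilon$, the representatives exist.* The number of second-batch draws outside $H$ has mean at least $2K$. By Chernoff's bound, it falls below $K$ with probability at most $e^{-K/4}$.

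(iii) *If the representatives exist, each $y$ occurs among them at most $1+\max(6Kp_y/\lambda,v)$ times.* Condition on one representative and count its copies among the others. A binomial variable reaches a level $z$ that is at least six times its mean with probability at most $2^{-z}$. A union bound over the representatives gives $K2^{-v}\le\varepsilon$.

Assume (i)–(iii). We show that $W_\nu(\tilde p)\ge W(p)-\varepsilon$.

If $\lambda\le\varepsilon$, keep the part of an optimal coupling for $p$ that lies on $H$. This loses at most $\lambda$.

If $\lambda>\varepsilon$, the representatives exist and $W_\nu(\tilde p)=W(\tilde p)$. By (i) and (iii),

$$\mu:=\max_{y\notin H}\tilde p_y\le6\theta\max(\omega,\varepsilon)+\lambda(v+1)/K.\tag{7}$$

Let $S$ attain the minimum in (1) for $\tilde p$. If $S\subseteq H$, then $\tilde p(S^c)=p(S^c)$, so $W(\tilde p)\ge W(p)$. We are also done if $W(\tilde p)\ge1-\varepsilon$.

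Suppose neither holds. Then $\beta^{|S|}>\varepsilon+\tilde p(S^c)$, which forces $|S|<k_0$. Take $y\in S\setminus H$. Comparing $S$ with $S\setminus\{y\}$ in (1) gives $\tilde p_y\ge\gamma\beta^{|S|-1}$. Hence $\varepsilon+\tilde p(S^c)\le\mu/\gamma$.

Both $\lambda$ and $\omega$ are at most

$$p\big((S\cap H)^c\big)=\tilde p\big((S\cap H)^c\big)\le\tilde p(S^c)+k_0\mu\le\kappa\mu.$$

Also $\varepsilon\le\kappa\mu$. Substituting in (7) gives $0<\mu\le\mu/4+\mu/4$, a contradiction. ∎

#### Step 4: Relative error

Let $a$ be a most probable token, let $\delta=1-p_a$, and put $n'=\lceil C\ell\rceil$ for a large constant $C=C(\gamma)$.

The *batch rule* makes $n'$ draws and applies an optimal coupling for their empirical distribution. It is unbiased and uses only the colors of drawn tokens. Let $\hat\delta$ be the fraction of its draws that differ from $a$. If $\delta\le\delta_0/2$, then by (2) its gain is at least

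$$\mathbb E\big[\hat\delta\,\mathbf 1\{\hat\delta\le\delta_0\}\big]=\delta\;\mathbb P\big(1+\mathrm{Bin}(n'-1,\delta)\le n'\delta_0\big)\ge(1-\varepsilon)\big(W(p)-\gamma\big).$$

The final sampler first makes $n'$ separate draws and estimates $\delta$ by one minus the largest empirical frequency. By the Dvoretzky–Kiefer–Wolfowitz inequality, the error exceeds $\delta_0/8$ with probability at most $\varepsilon$, for every vocabulary. If the estimate is at most $3\delta_0/8$, the sampler runs the batch rule on fresh draws. Otherwise it runs the sampler of Lemma 4 on fresh draws. The result is unbiased.

Suppose the estimate is accurate. In the first branch, $\delta\le\delta_0/2$, so the lost share is at most $\varepsilon$. In the second branch, $\delta\ge\delta_0/4$, so by (2) the lost share is at most $32\varepsilon/\delta_0$.

Suppose the estimate is inaccurate. Every unbiased sampler has green rate at least $\mathbb P(a\in G)-\mathbb P(Y\ne a)=\gamma-\delta$. By (2), the lost share is then at most $2\delta/\min(\delta,\delta_0)\le2/\delta_0$.

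The sampler therefore keeps share $1-O(\varepsilon)$, with mean budget $O(\ell^{10}/\varepsilon)$ and cap $O(\ell^{10}/\varepsilon^2)$. Solving for $\varepsilon$ gives both upper bounds for large $B$. Enlarging $C_\gamma$ covers the remaining $B\ge2$. ∎
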